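\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Finv}{\mathcal{F}_{\mathrm{INV}}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rinv}{\mathsf{R}_{\mathrm{INV}}}
\newcommand{\Rlinv}{\mathsf{R}_{\mathrm{INV}}^{\ddagger}}
\newcommand{\Mn}{\mathsf{M}_n}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\inte}{\operatorname{int}}
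\newcommand{\one}{\mathbf{1}}

\title{Minimax Analysis for Inverse Risk at Every Smoothness Level:\\ Four Phases and the Gain of One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax squared $L^2$-risk for estimating the inverse of a $\beta$-H\"older homeomorphism of a $d$-dimensional cube from regression data. The result covers every $\beta>0$ and $d\ge2$, and assumes no lower bound on the Jacobian. There are four phases. No estimator is uniformly consistent for $\beta<1-1/d$. The rate is $n^{-(d\beta-d+1)/(2\beta+d)}$ from there to $\beta=1$, and $n^{-(2\beta-1)/(2\beta+d)}$ from $\beta=1$ to $\beta_d=(4-d+\sqrt{d^2+8})/4$. For $\beta\ge\beta_d$ it is $n^{-\beta/(2\beta+d-1)}$. In comparison, the preimages of a map that is not known to be invertible cannot be estimated faster than $n^{-\beta/(2\beta+d)}$. Invertibility therefore improves the exponent for every $\beta>1$, and for $\beta\ge\beta_d$ the problem behaves as a $(d-1)$-dimensional one. A single estimator attains all the rates without knowing $\beta$. It is always a homeomorphism, and it also estimates the forward map at the usual uniform rate. Its analysis rests on a new stability theorem for inversion, which we prove by degree theory.
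\end{abstract}

\section{Introduction}

\subsection{Background}

Many statistical tasks require the inverse of a map that is observed only in the forward direction. Calibration is the classical example \citep{osborne,tang}, and invertible networks such as normalizing flows are a recent one \citep{rezende}. Such maps can be nearly singular. For instance, \citet{behrmann} report that the inverses of trained invertible networks can be highly unstable.

\citet{oi} began the minimax analysis of this problem for multivariate maps. For bi-Lipschitz bijections of a square, they obtained the rate of ordinary Lipschitz regression, and concluded that invertibility does not make estimation easier. They left open the case $d\ge3$ and the removal of the lower Lipschitz bound, noting that this bound excludes natural examples such as polynomial maps with critical points. The second problem changes the nature of the question. With a lower Lipschitz bound, the error of the inverse is at most a constant times the forward error. Without it, an arbitrarily small perturbation of a smooth map can move a preimage across the domain.

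The deterministic regularity of inverses is well studied. The inverse of a Lipschitz homeomorphism has bounded variation \citep{chm,hkl}. The exponent $1-1/d$ is critical for integrability of the degree of a H\"older map \citep{olbermann,dli} and for space-filling hypersurfaces \citep{badger,shchepin}. Estimates of this type control the inverse through the uniform error of the forward map (see Lemma~\ref{lem:uniform}). For smooth maps they give the rate $n^{-\beta/(2\beta+d)}$ up to logarithms, which we show to be suboptimal by a power of $n$.

\subsection{Problem Setting}

Let $d\ge2$ and $I=[-1,1]$. Write $\beta=l+\gamma$ with an integer $l\ge0$ and $\gamma\in(0,1]$. For $L\ge1$, let $\F^\beta(L)$ consist of the maps $f:I^d\to I^d$ such that, for each coordinate of $f$, the partial derivatives of order at most $l$ are continuous and bounded by $L$, and each partial derivative $u$ of order $l$ satisfies $|u(x)-u(\tilde x)|\le2L\|x-\tilde x\|_1^{\gamma}$. With this normalization the classes decrease as $\beta$ increases. Our parameter space is
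\[
\Finv^\beta(L):=\{f\in\F^\beta(L)\mid f\text{ is a bijection of }I^d\}.
\]
Its members are homeomorphisms, but nothing quantitative is assumed about their inverses. We observe $n$ independent pairs
\[
Y_i=f_*(X_i)+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2\mathrm{Id}_d),\qquad f_*\in\Finv^\beta(L),
\]
where $\sigma>0$, $\varepsilon_i$ is independent of $X_i$, and the law $P_X$ of $X_i$ has a density on $I^d$ lying between two positive constants.

\subsection{Analysis Framework with Inverse Risk}

We use the two risks of \citet{oi}, with the quadratic penalty. For an estimator $\bar f_n$, let $\bar f_n^\ddagger(y)$ be the preimage of $y$ when there is exactly one, and a fixed point outside $I^d$ in all other cases. The \emph{$L^2$-risk for the inverse} and the \emph{inverse risk} are
\[
\Rlinv(\bar f_n,f_*):=\E\int|\bar f_n^\ddagger-f_*^{-1}|^2\,dP_X,\qquad
\Rinv(\bar f_n,f_*):=\Rlinv(\bar f_n,f_*)+\E\int|\bar f_n-f_*|^2\,dP_X .
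\]
Our lower bounds hold for arbitrary estimators $\bar u_n$ of the inverse. That is, they apply to
\[
\Mn:=\inf_{\bar u_n}\sup_{f_*\in\Finv^\beta(L)}\E\int|\bar u_n-f_*^{-1}|^2\,dP_X .
\]
In all these losses, $P_X$ may be replaced by Lebesgue measure at the cost of a constant factor.

\subsection{Approach and Results}

Put $\beta_d:=(4-d+\sqrt{d^2+8})/4$, which lies in $(1,1.37)$, and define the continuous function
\begin{equation}\label{eq:rho}
\rho=\rho(\beta,d):=
\begin{cases}
0 & (0<\beta\le1-1/d),\\[1mm]
\dfrac{d\beta-d+1}{2\beta+d} & (1-1/d\le\beta\le1),\\[3mm]
\dfrac{2\beta-1}{2\beta+d} & (1\le\beta\le\beta_d),\\[3mm]
\dfrac{\beta}{2\beta+d-1} & (\beta\ge\beta_d).
\end{cases}
\end{equation}
For $\beta\ge1$, $\rho$ is the smaller of the last two expressions.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\beta>0$ and $L\ge L_0(d,\beta)$. There is $\kappa=\kappa(\beta,d)\ge0$ such that, for all large $n$,
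\[
c\,n^{-\rho}(\log n)^{-\kappa}\le\Mn\le\inf_{\bar f_n}\sup_{f_*}\Rlinv(\bar f_n,f_*)\le\inf_{\bar f_n}\sup_{f_*}\Rinv(\bar f_n,f_*)\le C\Big(\frac{\log n}{n}\Big)^{\rho},
\]
where the suprema are over $\Finv^\beta(L)$. We may take $\kappa=0$ if $\beta<1-1/d$ or $\beta\ge\beta_d$.
\end{theorem}

Theorem~\ref{thm:main} combines Theorems~\ref{thm:lower} and~\ref{thm:upper}. Proposition~\ref{prop:noninv} complements it: without invertibility, the exponent for estimating preimages is at most $\beta/(2\beta+d)$, which is less than $\rho$ for every $\beta>1$. For planar maps with $\beta=2$, the rate is $n^{-2/5}$ with invertibility and at best $n^{-1/3}$ without it. In this sense, the question whether invertibility reduces statistical complexity has a positive answer for the inverse of a smooth map.

The intuition is as follows. Inversion is hard where $f_*$ squeezes long curves almost to points. There, $f_*^{-1}$ nearly jumps across a hypersurface, and the loss is the volume between this hypersurface and its estimate. All observations along a squeezed curve carry information on the same point of the hypersurface, which suggests a $(d-1)$-dimensional rate. However, the curves are unknown and may branch, so it is unclear which observations to average, and with which signs. Invertibility resolves this difficulty: the preimage of a ball is simply connected, and we deduce that polynomially many signed averages suffice.

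For $\beta<\beta_d$ a second obstacle dominates. The position along the hypersurface is itself observed with noise, and this noise hides fine oscillations of the hypersurface. For $\beta<1$ the hypersurface can moreover be fractal, and for $\beta<1-1/d$ it can fill a fixed volume.

\subsection{Symbols and Notations}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_1,\dots,e_d$ for the standard basis, and $\Leb$ for Lebesgue measure. For a map $u$, $\|u\|_{L^\infty}=\sup_x|u(x)|$. We split $x\in\R^d$ as $(x_1,x')$. A \emph{homothety} is a map $x\mapsto q+sx$ with $s>0$. A number is \emph{dyadic} if it belongs to $\{1,\frac12,\frac14,\dots\}$. For dyadic $b$, $\Pa_b$ is the partition of $I^d$ into cubes of side $b$, formed as the product of a partition of $I$ into intervals. A \emph{section} is a set $H=\{x\in I^d\mid x_k=t\}$. The constants $c,C>0$ may change from line to line. They may depend on $d$, the smoothness parameters, $L$, $\sigma$ and the density bounds, but not on $n$ or $f_*$. The symbol $\asymp$ denotes equality up to such constants.

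\subsection{Organization}

Section~\ref{sec:level} states two deterministic stability results for inversion. Section~\ref{sec:lower} treats the lower bounds, and Section~\ref{sec:upper} constructs the estimator. Section~\ref{sec:conc} lists what remains open. The proofs are completed in the Appendix.

\section{Level-Sets and Stability of Inversion}\label{sec:level}

The level-sets of the coordinates of $f^{-1}$ are the images $f(H)$ of sections. This is the grid-like representation of \citet{oi}. The distance between two inverses at a point $y$ measures how many of these level-sets pass over $y$ when one map is replaced by the other.

\subsection{Stability in the Uniform Norm}

The first result is a quantitative form of the slicing argument for inverses of bounded variation \citep[see][]{hkl}.

\begin{lemma}\label{lem:uniform}
Let $f\in\Finv^\beta(L)$, and let $\tilde f$ be a homeomorphism of $I^d$ with $\|f-\tilde f\|_{L^\infty}\le\delta\le1$. Then
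\[
\int_{I^d}|f^{-1}-\tilde f^{-1}|\,dy\le C\delta^{\,d-(d-1)/\min\{\beta,1\}}.
\]
\end{lemma}

For $\beta\ge1$ the bound is $C\delta$, and it cannot be improved even for the squared distance (Remark~\ref{rem:modulus}). A faster rate thus needs information beyond the uniform error.

\subsection{Stability under Signed Averages}

\begin{definition}[Probe]
A \emph{probe} of bandwidth $b$ and length $N$ is a linear functional
\[
T(u)=\frac1N\sum_{t=1}^Na_t\cdot u(z_t),\qquad u:I^d\to\R^d,
\]
where $|a_t|\le1$ and the points $z_1,\dots,z_N$ lie in distinct cubes of $\Pa_b$.
\end{definition}

Long probes can be estimated more accurately than point values. The next theorem shows that, near a given homeomorphism, polynomially many probes control the inverse.

Let $g$ be a $C^1$ homeomorphism of $I^d$, and let $\delta\le w$ be dyadic. We denote by $\Nb(g,\delta,w)$ the set of $C^1$ homeomorphisms $f$ of $I^d$ such that
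\begin{equation}\label{eq:nbhd}
\|f-g\|_{L^\infty}\le\delta,\qquad \|Df(x)-Dg(\tilde x)\|\le\delta/w\quad\text{whenever }\|x-\tilde x\|_\infty\le2w .
\end{equation}
The derivatives of these maps are allowed to be singular.

\begin{theorem}\label{thm:stab}
Suppose $\|Dg\|\le\Lambda$ on $I^d$ with $\Lambda\ge1$, and let $b,\tau$ be dyadic. There is a set $\T(g,\delta,w,b,\tau)$ of at most $C\min\{\delta,b\}^{-3d}$ probes of bandwidth $b$ with the following property. Let $f,\tilde f\in\Nb(g,\delta,w)$ and $r\ge8b$. If $|T(\tilde f-f)|\le\tau$ for every probe $T$ in the set whose length is at least $r/(2b)$, then
\[
\Leb\big\{y\in I^d\mid\|f^{-1}(y)-\tilde f^{-1}(y)\|_\infty>r\big\}\le\frac Cr\Big(\tau+\frac{\delta^2}{w}\Big).
\]
Here $C$ depends only on $d$ and $\Lambda$.
\end{theorem}

Lemma~\ref{lem:uniform} bounds the same measure by $C\delta/r$. Theorem~\ref{thm:stab} replaces $\delta$ by the accuracy $\tau$ of the averages plus a term that is quadratic in $\delta$. These two terms produce the fourth and the third line of \eqref{eq:rho}, respectively. Both results are proved in Appendix~\ref{app:A}.

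\section{Lower Bound Analysis}\label{sec:lower}

\subsection{Minimax Lower Bound of the Inverse Risk}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\beta>0$ and $L\ge L_0(d,\beta)$. Then $\Mn\ge c\,n^{-\rho}(\log n)^{-\kappa}$ for all large $n$. Here $\kappa=8+d/(1-\beta)$ if $1-1/d\le\beta<1$, $\kappa=8$ if $1\le\beta<\beta_d$, and $\kappa=0$ otherwise.
\end{theorem}

To isolate the role of invertibility, we also consider maps that are only surjective. The intersection of level-sets $f^\dagger(y):=\{x\mid f(x)=y\}$ is then a nonempty compact set. We measure the error in the Hausdorff distance $d_{\mathrm{Haus}}$, which reduces to the previous loss for singletons.

\begin{proposition}\label{prop:noninv}
Let $d\ge2$, $\beta\ge1$ and $L\ge L_0(d,\beta)$. For all large $n$, every set-valued estimator $\bar S_n$ satisfies
\[
\sup_{f_*\in\F^\beta(L)\text{ surjective}}\E\int_{I^d}d_{\mathrm{Haus}}\big(\bar S_n(y),f_*^\dagger(y)\big)^2dy\ge c\,n^{-\beta/(2\beta+d)}.
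\]
\end{proposition}

\subsection{Proof Outline: Construction of Invertible Hypotheses}

Our hypotheses first flatten the slab $\{|x_1|\le1/2\}$ almost onto the hyperplane $\{x_1=0\}$. They then bend it inside small cubes, and finally apply a fixed map that gives these cubes as much volume as the smoothness allows. We call this last map a carrier. Below, $L_1$ is a sufficiently large constant depending only on $d$ and $\beta$.

\begin{definition}[Carrier]
A \emph{carrier} of order $k\in\{1,2\}$ and scale $h$ is a map $G\in\Finv^\beta(L_1)$ together with disjoint cubes $B_j=p_j+hI^d\subset I^d$ centered on $\{x_1=0\}$, such that on each $B_j$ the map $G$ is affine and $|\partial_iG|\le h^{\beta-1}$ for $i\le k$. Its \emph{volume} is $V:=\sum_j\Leb(G(B_j))$.
\end{definition}

\begin{proposition}\label{prop:carrier}
There are $L_0(d,\beta)$ and $c,c_0,h_0>0$ such that the following hold for $L\ge L_0$ and every carrier of scale $h\le h_0$ and volume $V$.
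\begin{enumerate}
\item[(i)] If $nh^{2\beta+d-1}\le c_0$, then $\Mn\ge cV$.
\item[(ii)] If the carrier has order $2$, $\beta\le2$ and $nh^{2\beta+d}\le c_0$, then $\Mn\ge cV\{\log(1/h)\}^{-8}$.
\end{enumerate}
\end{proposition}

Part (i) is a direct application of Assouad's method. In part (ii), two fixed hypotheses with opposite bends are easy to distinguish, so we use mixtures. The bend oscillates rapidly, and its phase is shifted at random along the squeezed direction. The mechanism is related to regression with errors in variables \citep{fan} and to singular deconvolution \citep{genovese}, although our covariates are observed exactly.

\begin{lemma}\label{lem:carriers}
For every small $h_1>0$ there are carriers of scale $h\in[ch_1,h_1]$ as follows.
\begin{enumerate}
\item[(i)] For $\beta\ge1$: one of order $1$ with $V\ge ch^\beta$, and one of order $2$ with $V\ge ch^{2\beta-1}$.
\item[(ii)] For $1-1/d\le\beta<1$: one of order $2$ with $V\ge ch^{d\beta-d+1}\{\log(1/h)\}^{-d/(1-\beta)}$.
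\item[(iii)] For $\beta<1-1/d$: one of order $2$ with $V\ge c$.
\end{enumerate}
\end{lemma}

These two results imply Theorem~\ref{thm:lower}. If $\beta\ge\beta_d$ or $\beta<1-1/d$, apply Proposition~\ref{prop:carrier}(i) with $h_1=(c_0/n)^{1/(2\beta+d-1)}$. In the other cases, apply Proposition~\ref{prop:carrier}(ii) with $h_1=(c_0/n)^{1/(2\beta+d)}$. The remaining proofs are in Appendix~\ref{app:B}.

\section{Upper Bound Analysis}\label{sec:upper}

\subsection{Minimax Upper Bound of the Inverse Risk}

Fix an integer $\bar\beta\ge1$. The estimator $\hat f_n$ defined below uses $\bar\beta$, $L$, $\sigma$ and the bounds on the design density. It does not use $\beta$.

\begin{theorem}\label{thm:upper}
The estimator $\hat f_n$ is always a homeomorphism of $I^d$. For every $\beta\in(0,\bar\beta]$, all large $n$ and every $f_*\in\Finv^\beta(L)$, with probability at least $1-1/n$,
\[
\|\hat f_n-f_*\|_{L^\infty}\le C\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d)}
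\quad\text{and}\quad
\int_{I^d}|\hat f_n^{-1}-f_*^{-1}|^2dy\le C\Big(\frac{\log n}n\Big)^{\rho}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:C}. Both losses are bounded and $\rho\le2\beta/(2\beta+d)<1$, so the upper bound of Theorem~\ref{thm:main} follows.

\begin{remark}
If $f_*^{-1}$ happens to be $L'$-Lipschitz, then $\|\hat f_n^{-1}-f_*^{-1}\|_{L^\infty}\le L'\|\hat f_n-f_*\|_{L^\infty}$. The same estimator then has inverse risk $O((\log n/n)^{2\beta/(2\beta+d)})$. For $\beta=1$, this extends the upper bound of \citet{oi} for the quadratic penalty to all dimensions and all bi-Lipschitz constants.
\end{remark}

\subsection{Idea and Preparation for the Invertible Estimator}

We select the smoothest invertible map whose residuals look like noise under a family of probes. Selection by multiscale residual tests is a classical device \citep{nemirovski}. What is specific to our problem is the family, which Theorem~\ref{thm:stab} builds from a pilot estimate.

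Split the sample into two halves. Call a dyadic $b$ \emph{admissible} if $nb^d\ge(\log n)^2$. Given vectors $v_i$ attached to the design points of one half, let $\Pi_b[v_i]$ be their least squares fit by a polynomial of degree at most $\bar\beta$ on each cube of $\Pa_b$. The fit is set to zero on cubes where it is not unique. A map $f$ \emph{passes} a probe $T$ of bandwidth $b$ and length $N$ if
\begin{equation}\label{eq:pass}
\big|T\big(\Pi_b[Y_i-f(X_i)]\big)\big|\le C_0\sqrt{\frac{\log n}{nNb^d}},
\end{equation}
where $C_0$ is a sufficiently large constant.

Let $\mathcal B_n$ be the set of multiples of $1/\log n$ in $(0,\bar\beta]$. For each $\beta'\in\mathcal B_n$, fix a sequence in $\Finv^{\beta'}(L)$ that is dense for the uniform norm. Given a finite family of probes, take the largest $\beta'$ whose sequence has a member passing all of them, and \emph{select} the first such member. If there is no such $\beta'$, select the identity. This rule takes countably many values and is measurable.

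\subsection{Invertible Estimator}

\begin{enumerate}
\item[(i)] \textbf{Pilot estimator.} Let $\T_1$ consist of the probes $u\mapsto e_k\cdot u(z)$ of length one, for all $k\le d$, all $z\in I^d\cap n^{-1}\Z^d$ and all admissible bandwidths. Let $g$ be selected from the first half of the sample using $\T_1$.
\item[(ii)] \textbf{Probes adapted to the pilot.} If $g$ was selected with an index $\beta'>1$, let $\T_2$ be the union of $\T_1$ and the sets $\T(g,\delta,w,b,\tau)$ with $\Lambda=dL$, over all admissible $b$ and all dyadic $\delta,w,\tau\ge1/n$ with $\delta\le w$. Otherwise let $\T_2=\T_1$.
\item[(iii)] \textbf{Final estimator.} Let $\hat f_n$ be selected from the second half of the sample using $\T_2$.
\end{enumerate}

\section{Conclusions and Future Research Directions}\label{sec:conc}

We found the minimax exponent of the inverse risk over H\"older homeomorphisms for all $\beta>0$ and $d\ge2$. It has transitions at $1-1/d$, $1$ and $\beta_d$, and for $\beta>1$ invertibility yields a polynomial gain. Three questions are not settled here.
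\begin{enumerate}
\item[(i)] Our bounds differ by logarithmic factors when $\beta\ge1-1/d$. In particular, they do not decide whether uniformly consistent estimation is possible at $\beta=1-1/d$.
\item[(ii)] The estimator searches a class of homeomorphisms, and we make no claim about its running time. An efficient method with the same rates is desirable.
\item[(iii)] We use paired observations. The corresponding phase diagram for flows learned from unlabelled data is a separate problem.
\end{enumerate}

\appendix

\section{Proofs for Stability of Inversion}\label{app:A}

We use three standard facts from topology \citep{fonseca,hirsch}. A homeomorphism of $I^d$ preserves the interior and the boundary. The Brouwer degree is invariant under homotopies with no zero on the boundary, and it equals $\pm1$ for an injective map with a zero in the domain. In a simply connected open set $U\subset\R^d$, a loop has even intersection number with every hypersurface without boundary that is closed in $U$.

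\subsection{Proof of Lemma~\ref{lem:uniform}}

Let $x=f^{-1}(y)$ and $\tilde x=\tilde f^{-1}(y)$, so that $|f(\tilde x)-y|\le\delta$. The preimage under $f$ of the segment $[y,f(\tilde x)]$ joins $x$ to $\tilde x$. It meets $H_t=\{z\in I^d\mid z_k=t\}$ for each $t$ between $x_k$ and $\tilde x_k$. By Fubini's theorem,
\[
\int_{I^d}|x_k-\tilde x_k|\,dy\le\int_I\Leb\{y\mid\operatorname{dist}(y,f(H_t))\le\delta\}\,dt .
\]
Each $f(H_t)$ is covered by $C\delta^{-(d-1)/\min\{\beta,1\}}$ balls of radius $\delta$. Summing over $k$ gives the claim. \qed

\subsection{Supporting Lemmas for Theorem~\ref{thm:stab}}

In the rest of Appendix~\ref{app:A}, constants depend only on $d$ and $\Lambda$. Write $\Nb=\Nb(g,\delta,w)$ and $\eta=\delta/w\le1$. Fix a coordinate $k$. All sections are orthogonal to $e_k$.

For $Q\in\Pa_w$, let $A_Q$ be the restriction to $e_k^\perp$ of the derivative of $g$ at the center of $Q$. Choose a unit vector $\nu_Q$ orthogonal to the range of $A_Q$, and put
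\[
\lambda_Q:=\max\{10\eta,\ \text{smallest singular value of }A_Q\},\qquad\mu_Q:=90\,\delta\eta/\lambda_Q .
\]
Call $Q$ \emph{regular} if $\lambda_Q>10\eta$. For $z\in Q$, write $\nu(z)=\nu_Q$ and $\mu(z)=\mu_Q$. By \eqref{eq:nbhd}, if $f\in\Nb$, $H$ is a section, $z\in H\cap Q$, $\tilde z\in H$ and $\|\tilde z-z\|_\infty\le w$, then
\begin{equation}\label{eq:lin}
|f(\tilde z)-f(z)-A_Q(\tilde z-z)|\le\eta|\tilde z-z|,\quad\text{and hence}\quad|\nu_Q\cdot(f(\tilde z)-f(z))|\le\eta|\tilde z-z| .
\end{equation}

We first bound the set of points that are close to the level-set $f(H)$ in the normal direction. Define
\[
E_H(f):=\big\{y\mid\text{for some }z\in H,\ |y-f(z)|\le5\delta\text{ and }|\nu(z)\cdot(y-f(z))|\le\tau+\mu(z)\big\}.
\]
This set is a countable union of compact sets.

\begin{lemma}\label{lem:exc}
$\Leb(E_H(f))\le C(\tau+\delta\eta)$ for every $f\in\Nb$ and every section $H$.
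\end{lemma}

\begin{proof}
Let $E_Q$ be the part of $E_H(f)$ arising from $z\in H\cap Q$, and let $P$ be the orthogonal projection onto $\nu_Q^\perp$. By \eqref{eq:lin}, $PE_Q$ lies within $C\delta$ of a translate of the image under $A_Q$ of a ball of radius $\sqrt d\,w$. Since $\delta\le\lambda_Qw\le Cw$, it lies in a box with one side at most $C\lambda_Qw$ and $d-2$ sides at most $Cw$.

Suppose that $y,\tilde y\in E_Q$ arise from $z,\tilde z$ and that $Py=P\tilde y$. Then $|P(f(\tilde z)-f(z))|\le10\delta$. If $Q$ is regular, \eqref{eq:lin} and $PA_Q=A_Q$ give $0.9\lambda_Q|\tilde z-z|\le10\delta$. If not, $|\tilde z-z|\le\sqrt d\,w=10\sqrt d\,\delta/\lambda_Q$. In both cases \eqref{eq:lin} gives $|\nu_Q\cdot(f(\tilde z)-f(z))|\le C\mu_Q$, so $|y-\tilde y|\le2\tau+C\mu_Q$. By Fubini's theorem,
\[
\Leb(E_Q)\le C\lambda_Qw^{d-1}(\tau+\mu_Q)\le Cw^{d-1}(\tau+\delta\eta).
\]
Exactly $(2/w)^{d-1}$ cubes meet $H$, which finishes the proof.
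\end{proof}

Let $S$ consist of $\partial I^d$ and the points of $I^d$ within $3\delta$ of two distinct faces. Then $\Leb(S)\le C\delta^2$. Let $\ell$ be the largest dyadic number not exceeding $\min\{b,\delta/(2\sqrt d\,\Lambda)\}$. For $y\in I^d\setminus S$ and $f\in\Nb$, the \emph{type} of $(y,f)$ is the pair of cubes of $\Pa_\ell$ that contain $y$ and $f^{-1}(y)$. A type \emph{occurs} if it is the type of some such pair.

The next lemma is the main step. Its point is that $z$ and $s$ depend on the types only, and not on the maps.

\begin{lemma}\label{lem:gate}
Suppose that the types $(Q_0,Q_1)$ and $(Q_0,Q_2)$ occur, and that the section $H$ strictly separates the closures of $Q_1$ and $Q_2$. There are $z\in H$ and $s\in\{-1,0,1\}$ such that, whenever $(y,f)$ has the first type and $(y,\tilde f)$ has the second,
\[
s\,\nu(z)\cdot(\tilde f(z)-f(z))\ge
\begin{cases}
2(\tau+\mu(z))&\text{if }y\notin E_H(f)\cup E_H(\tilde f),\\
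-2\mu(z)&\text{in any case.}
\end{cases}
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A connected separating set.} Let $y_0$ be the center of $Q_0$, and put
\[
U:=g^{-1}\big(\{y\in\inte I^d\mid|y-y_0|<3\delta\}\big).
\]
This set is open and homeomorphic to a convex set, so it is simply connected. All points of $Q_0$ are within $\delta/2$ of $y_0$. Since the two types occur and $g$ varies by at most $\delta/2$ on each cube, $|g-y_0|\le2\delta$ on $Q_1\cup Q_2$. Thus the convex sets $Q_i^\circ:=Q_i\cap\inte I^d$, $i=1,2$, lie in $U\setminus H$.

Take a smooth path in $U$ from $Q_1^\circ$ to $Q_2^\circ$ that is transversal to $H$. It crosses $H$ an odd number of times, so it crosses some connected component $K$ of $U\cap H$ an odd number of times. The set $K$ is a hypersurface without boundary and is closed in $U$. Hence every path in $U$ from $Q_1^\circ$ to $Q_2^\circ$ meets $K$. Let $U_1$ be the component of $U\setminus K$ containing $Q_1^\circ$. Then $U_1$ is open, its closure misses $Q_2^\circ$, and $\partial U_1\subset K\cup\partial U$.

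Fix any $z\in K$. Let $Q\in\Pa_w$ contain $z$, and abbreviate $\nu=\nu_Q$ and $\mu=\mu_Q$.

\smallskip
\textbf{Step 2: The image of $K$ is flat.} We claim that
\begin{equation}\label{eq:flat}
|\nu\cdot(f(\tilde z)-f(z))|\le\mu\qquad(\tilde z\in K,\ f\in\Nb).
\end{equation}
We have $|f-y_0|<4\delta$ on $U$, so $|f(\tilde z)-f(z)|\le8\delta$. If $Q$ is not regular, then $\mu=9\delta$ and the claim holds. If $Q$ is regular, \eqref{eq:lin} shows that every $\tilde z\in K$ with $|\tilde z-z|\le w$ satisfies
\[
|\tilde z-z|\le\frac{8\delta}{0.9\lambda_Q}<w .
\]
As $K$ is connected, this bound holds on all of $K$. The second part of \eqref{eq:lin} now gives \eqref{eq:flat}.

\smallskip
\textbf{Step 3: A degree argument.} Let $(y,f)$ have the first type and $(\tilde y,\tilde f)$ the second. Here we allow $\tilde y\ne y$. Consider
\[
F_t:=(1-t)(f-y)+t(\tilde f-\tilde y),\qquad0\le t\le1 .
\]
On $U_1$, the degree of $F_0$ at $0$ is $\pm1$ and that of $F_1$ is $0$. Therefore $F_t(\tilde z)=0$ for some $t$ and some $\tilde z\in\partial U_1$.

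We show that $\tilde z\notin\partial U$. Since $|F_t-(g-y_0)|\le3\delta/2$, we have $|g(\tilde z)-y_0|<3\delta$. It remains to exclude $\tilde z\in\partial I^d$. In that case $f(\tilde z)$ and $\tilde f(\tilde z)$ are boundary points at distance at most $2\delta$, and the segment between them contains the interior point $(1-t)y+t\tilde y$. They thus lie on distinct faces, and both are within $5\delta/2$ of $y$. This contradicts $y\notin S$.

Hence $\tilde z\in K$. Put $u=\nu\cdot(y-f(z))$ and $\tilde u=\nu\cdot(\tilde y-\tilde f(z))$. From $F_t(\tilde z)=0$ and \eqref{eq:flat} we obtain $|(1-t)u+t\tilde u|\le\mu$. In particular,
\begin{equation}\label{eq:opp}
u\text{ and }\tilde u\text{ are not both greater than }\mu,\text{ and are not both less than }-\mu .
\end{equation}

\smallskip
\textbf{Step 4: The sign.} Let $\mathcal U$ and $\tilde{\mathcal U}$ be the sets of all values of $u$ and $\tilde u$, as the pairs range over their respective types. Statement \eqref{eq:opp} holds for every $u\in\mathcal U$ and every $\tilde u\in\tilde{\mathcal U}$. Since $|y-f(z)|\le5\delta$, the condition $y\notin E_H(f)$ implies $|u|>\tau+\mu$, and likewise for $\tilde u$.

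If one of the two sets is contained in $[-\mu,\mu]$, the first case of the lemma never arises, and we take $s=0$. Otherwise choose $u_0\in\mathcal U$ and $\tilde u_0\in\tilde{\mathcal U}$ of modulus greater than $\mu$. They have opposite signs. Let $s$ be the sign of $u_0$. Applying \eqref{eq:opp} to $(u,\tilde u_0)$ and to $(u_0,\tilde u)$ gives $su\ge-\mu$ and $s\tilde u\le\mu$ for all $u$ and $\tilde u$. If moreover $|u|,|\tilde u|>\tau+\mu$, then $su>\tau+\mu$ and $s\tilde u<-(\tau+\mu)$. When $\tilde y=y$, we have $u-\tilde u=\nu\cdot(\tilde f(z)-f(z))$, and both inequalities follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}

Let $\mathcal H$ be the family of the $2/b$ sections $\{x_k=t\}$ with $t\in I\cap(\Z+\frac12)b$. Distinct members of $\mathcal H$ never meet the same cube of $\Pa_b$. Consider two occurring types $(Q_0,Q_1)$ and $(Q_0,Q_2)$ such that exactly $N\ge1$ members of $\mathcal H$ strictly separate the closures of $Q_1$ and $Q_2$. For each such $H$, take $z_H$ and $s_H$ from Lemma~\ref{lem:gate}, and define the probe
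\[
T(u):=\frac1N\sum_H\frac{\tau\,s_H}{\tau+\mu(z_H)}\,\nu(z_H)\cdot u(z_H).
\]
Let $\T(g,\delta,w,b,\tau)$ collect these probes over all $k$ and all such pairs of types. There are at most $d(2/\ell)^{3d}$ of them.

Let $f,\tilde f,r$ be as in the theorem. We may assume $r\le2$. Suppose that $y\notin S$ and that the $k$-th coordinates of $f^{-1}(y)$ and $\tilde f^{-1}(y)$ differ by more than $r$. The probe $T$ attached to the types of $(y,f)$ and $(y,\tilde f)$ has length $N\ge r/b-3\ge r/(2b)$. Let $N'$ be the number of its sections for which $y\in E_H(f)\cup E_H(\tilde f)$. By the hypothesis and Lemma~\ref{lem:gate},
\[
\tau\ge T(\tilde f-f)\ge\frac{2\tau(N-N')-2\tau N'}{N}.
\]
Thus $N'\ge N/4\ge r/(8b)$. By Markov's inequality and Lemma~\ref{lem:exc}, the set of such $y$ has measure at most
\[
\frac{8b}r\sum_{H\in\mathcal H}\big\{\Leb(E_H(f))+\Leb(E_H(\tilde f))\big\}\le\frac Cr(\tau+\delta\eta).
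\]
We conclude by summing over $k$ and adding $\Leb(S)\le C\delta^2\le C\delta\eta$. \qed

\section{Proofs for Lower Bound Analysis}\label{app:B}

\subsection{Preliminaries}\label{app:prelim}

Fix a smooth nondecreasing $a_0:I\to I$ with $a_0(\pm1)=\pm1$ that vanishes on $[-\frac12,\frac12]$. For $0<\omega\le1$, put
\[
a_\omega(t):=(1-\omega)a_0(t)+\omega t,\qquad F_\omega(x):=(a_\omega(x_1),x').
\]
These are diffeomorphisms, and their derivatives of each order are bounded uniformly in $\omega$. We have $a_\omega(t)=\omega t$ for $|t|\le\frac12$.

Fix a smooth $\chi:\R^d\to[0,1]$ that is supported in $\inte I^d$ and equals $1$ on $\frac34I^d$. Choose $0<\xi_0\le\frac18$ with $\xi_0|\nabla\chi|\le\frac12$. Fix a smooth $\zeta\ge0$ supported in $[-1,1]$ with $\sum_{i\in\Z}\zeta(t-i)=1$. For a real sequence $z=(z_i)$, put $\xi_z(t):=\sum_iz_i\zeta(t/h-i)$.

\paragraph{The hypotheses.} Let $G$ be a carrier of scale $h$. Let $\phi$ be a nonzero smooth function supported in $\frac12I^d$, with $|\nabla\phi|\le\frac12$, whose derivatives up to order $\lceil\beta\rceil$ are bounded in terms of $d$ and $\beta$. On the \emph{tube} $\Omega_j:=F_\omega^{-1}(B_j)$ we use the coordinate $v=(F_\omega(x)-p_j)/h\in I^d$. To each tube attach a sign $\theta=\theta_j$ and a sequence $z=z^{(j)}$ with entries in $[-\xi_0,\xi_0]$. We require $z=0$ unless $G$ has order $2$. Define $f=G\circ F_\omega$ outside the tubes, and on $\Omega_j$ define
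\[
f(x):=G\Big(p_j+hS_\theta\big(v+\xi_z(x_1)\chi(v)e_2\big)\Big),\qquad S_\theta(v):=v+\theta\phi(v)e_1 .
\]
Note that $x_1$ is a function of $v_1$. The map $v\mapsto v+\xi_z(x_1)\chi(v)e_2$ is strictly increasing along each line parallel to $e_2$, and $S_\theta$ is strictly increasing along each line parallel to $e_1$. Both are the identity near $\partial I^d$. Hence $f$ is a homeomorphism of $I^d$.

For $|\xi|\le\xi_0$ we have $\phi(v+\xi\chi(v)e_2)=\phi(v+\xi e_2)$, because both sides vanish when $v\notin\frac34I^d$. Since $G$ is affine on $B_j$, it follows that on $\Omega_j$
\begin{equation}\label{eq:pert}
f(x)-G(F_\omega(x))=h\,\theta\,\phi\big(v+\xi_z(x_1)e_2\big)\,\partial_1G+h\,\xi_z(x_1)\chi(v)\,\partial_2G .
\end{equation}
This difference extends by zero to a smooth map on $I^d$. Its derivatives of order $i\le\lceil\beta\rceil$ are bounded by $C(d,\beta)h^{\beta-i}$, so its $\beta$-H\"older norm is bounded in terms of $d$ and $\beta$. The same is true of the norm of $G\circ F_\omega$. Thus $f\in\Finv^\beta(L_0)$, uniformly in $\omega$.

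\paragraph{Separation of the inverses.} At $y=G(p_j+h\bar v)$ with $\bar v\in I^d$, the first coordinate of $f^{-1}(y)$ is
\[
u_{j,\theta}(y):=a_\omega^{-1}\big(h\,(S_\theta^{-1}\bar v)_1\big),
\]
which does not depend on $z$. Its sign is that of $\bar v_1-\theta\phi(0,\bar v')$. So $u_{j,+}$ and $u_{j,-}$ have opposite signs on the set $\{|\bar v_1|<|\phi(0,\bar v')|\}$, which has measure $2\|\phi(0,\cdot)\|_{L^1}$ in the variable $\bar v$. Moreover, $|a_\omega^{-1}(t)|\ge\frac12$ for $|t|\ge\omega/2$. We fix $\omega$ so small that $|u_{j,+}-u_{j,-}|\ge1$ on at least half of this set. Then
\[
\int_{G(B_j)}|u_{j,+}-u_{j,-}|^2dy\ge2^{-d}\|\phi(0,\cdot)\|_{L^1}\,\Leb(G(B_j)).
\]

\paragraph{Reduction to testing.} We use Assouad's argument \citep[Chapter~2]{tsybakov}. Draw the signs uniformly and the sequences from some prior, all independently. Let $\TV_j$ be the total variation distance between the laws of the data given $\theta_j=1$ and given $\theta_j=-1$. For any estimate $\bar u$ we have $|\bar u-u_{j,+}|^2+|\bar u-u_{j,-}|^2\ge\frac12|u_{j,+}-u_{j,-}|^2$. Integrating this against the minimum of the two laws and summing over $j$ gives
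\begin{equation}\label{eq:assouad}
\Mn\ge c\sum_j(1-\TV_j)\int_{G(B_j)}|u_{j,+}-u_{j,-}|^2dy\ge c\,V\,\|\phi(0,\cdot)\|_{L^1}\big(1-\max_j\TV_j\big).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:carrier}(i)}

Take all sequences equal to zero, and let $\phi(v)$ be a small fixed multiple of $\chi(2v)$. Each tube has volume at most $Ch^{d-1}$. By \eqref{eq:pert}, changing one sign costs Kullback--Leibler divergence at most $Cnh^{2\beta+d-1}\le Cc_0$. For small $c_0$, Pinsker's inequality gives $\TV_j\le\frac12$, and \eqref{eq:assouad} applies. \qed

\subsection{Proof of Proposition~\ref{prop:carrier}(ii)}

Put $m=\lceil\log(1/h)\rceil$ and $W=m^4$. We use the classical cutoffs obtained by repeated convolution \citep[Chapter~1]{hormander}. Take a fixed smooth probability density supported in $[-\xi_0,\xi_0]$, rescale it to $[-\xi_0/m,\xi_0/m]$, and let $\varpi$ be the $m$-fold convolution of the result. Placing each derivative on a different factor gives
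\begin{equation}\label{eq:prior}
\|\varpi^{(l)}\|_{L^1}\le(Cm)^l\qquad(0\le l\le m).
\end{equation}
The function $\alpha(v):=\prod_{k=1}^d(\varpi*1_{[-3/8,3/8]})(v_k)$ equals $1$ on $\frac14I^d$ and is supported in $\frac12I^d$. Its partial derivatives of order $l\le m$ are bounded by $(Cm)^l$. We take
\[
\phi(v):=W^{-2}\alpha(v)\sin(Wv_2),
\]
and draw all entries of the sequences independently from $\varpi$. For small $h$, this $\phi$ meets the requirements of Appendix~\ref{app:prelim}, and $\|\phi(0,\cdot)\|_{L^1}\ge cm^{-8}$. By \eqref{eq:assouad}, it suffices to show that $\TV_j\to0$ uniformly as $h\to0$, for a sufficiently small fixed $c_0$.

\paragraph{Step 1: Cells.} Fix $j$. Given the design, the responses outside $\Omega_j$ are independent of those inside, and their law does not depend on $\theta_j$. We therefore discard them. Cut the tube into at most $3/h$ cells $\{x\in\Omega_j\mid ih\le x_1<(i+1)h\}$. The expected number of design points in a cell is at most $Cnh^d\le Cc_0h^{-2\beta}$. By Chernoff's bound, with probability tending to one, every cell contains at most $2Cc_0h^{-2\beta}$ points. We condition on such a design.

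Subtract $G\circ F_\omega$ from the responses in cell $i$, divide by $\sigma$, and stack the results in one vector. For two sequences $z,\tilde z$, let $M_i(z,\tilde z)$ be the vector whose block at a design point $x$ of this cell is
\[
\frac h\sigma\Big\{W^{-2}\alpha\big(v+\xi_{\tilde z}(x_1)e_2\big)\sin\big(Wv_2+W\xi_z(x_1)\big)\,\partial_1G+\xi_{\tilde z}(x_1)\chi(v)\,\partial_2G\Big\}.
\]
It involves only the entries with indices $i$ and $i+1$. The first argument carries the fast oscillation, and the second carries everything else. Let $\one$ be the sequence of ones, so that $\xi_{z+t\one}=\xi_z+t$. By \eqref{eq:pert}, the data in cell $i$ are Gaussian with identity covariance and mean
\begin{equation}\label{eq:means}
M_i(z,z)\quad\text{if }\theta=1,\qquad M_i\big(z-\tfrac\pi W\one,z\big)\quad\text{if }\theta=-1 .
\end{equation}
We write $p_M$ for the Gaussian density with mean $M$ and identity covariance.

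\paragraph{Step 2: Erasing half of the cells.} We use a Doeblin minorization, in the spirit of information percolation \citep{pw}. Let $M$ range over the means \eqref{eq:means}, for $\theta=\pm1$ and $z_i,z_{i+1}\in[-\xi_0,\xi_0]$. By \eqref{eq:pert} and Step 1, these vectors have norm at most $C\sqrt{c_0}$ and are $C\sqrt{c_0}$-Lipschitz in $(z_i,z_{i+1})$. Let $\mathsf g$ be a standard Gaussian vector. The inequality $e^t\ge1+t$ and Dudley's entropy bound give
\[
\int\inf_Mp_M=\E\inf_Me^{M\cdot\mathsf g-|M|^2/2}\ge1-\E\sup_M|M\cdot\mathsf g|-Cc_0\ge1-C\sqrt{c_0}\ge\tfrac12
\]
for small $c_0$. Let $q_i$ be $\inf_Mp_M$ normalized to a probability density, and set
\[
R_i(z,\tilde z):=2p_{M_i(z,\tilde z)}-q_i .
\]
This function always has $L^1$-norm at most $3$. At the arguments in \eqref{eq:means}, with $z$ in the support of the prior, it is a probability density.

We may thus generate the data by tossing an independent fair coin for each cell. The cell is either \emph{erased}, and its data are drawn from $q_i$, or \emph{kept}, and its data are drawn from $R_i$. Revealing the coins can only increase the total variation distance. Distinct maximal runs of consecutive kept cells involve disjoint sets of entries of $z$. Given the coins and $\theta$, the runs are therefore independent, and the erased cells carry no information. The probability that some run has more than $2m$ cells is at most $(3/h)2^{-2m}$, which tends to zero.

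\paragraph{Step 3: One run.} Consider a run $\mathcal R$ of at most $2m$ cells, and let $\mathcal I$ be the set of the at most $2m+1$ indices that it involves. For $t\in\R$, define the following function of the data in the run:
\begin{align}
\Gamma(t)&:=\int_{\R^{\mathcal I}}\prod_{i\in\mathcal R}R_i(z-t\one,z)\prod_{i\in\mathcal I}\varpi(z_i)\,dz\label{eq:G1}\\
&\phantom{:}=\int_{\R^{\mathcal I}}\prod_{i\in\mathcal R}R_i(z,z+t\one)\prod_{i\in\mathcal I}\varpi(z_i+t)\,dz .\label{eq:G2}
\end{align}
By \eqref{eq:G1}, $\Gamma$ has period $2\pi/W$, and $\Gamma(0)$ and $\Gamma(\pi/W)$ are the densities of the run under $\theta=1$ and $\theta=-1$. The $m$-th finite difference of $\Gamma$ at $0$ with step $\pi/W$ hence equals $\pm2^{m-1}\{\Gamma(0)-\Gamma(\pi/W)\}$. Writing this difference as an integral of $\Gamma^{(m)}$ over $[0,\pi/W]^m$, we get
\begin{equation}\label{eq:diff}
\|\Gamma(0)-\Gamma(\pi/W)\|_{L^1}\le(\pi/W)^m\sup_t\|\Gamma^{(m)}(t)\|_{L^1}.
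\end{equation}

We bound the derivative using \eqref{eq:G2}, in which $t$ does not enter the sine. Let $M(t)=M_i(z,z+t\one)$. The bounds on $\alpha$ and on the number of points give $|M^{(l)}(t)|\le(C_1m)^l$ for $1\le l\le m$. We claim that
\begin{equation}\label{eq:cauchy}
\|\partial_t^lp_{M(t)}\|_{L^1}\le e^2\,l!\,(C_1m)^l\qquad(1\le l\le m).
\end{equation}
To see this at a point $t_0$, replace $M$ by its Taylor polynomial of degree $m$ at $t_0$. This does not change the left side at $t_0$. On the complex disc of radius $1/(C_1m)$ around $t_0$, the polynomial has imaginary part of norm at most $e-1<2$. The analytic continuation of $p_M$ to a complex mean has $L^1$-norm $\exp(|\operatorname{Im}M|^2/2)\le e^2$. Cauchy's formula, integrated over the data, gives \eqref{eq:cauchy}.

The integrand in \eqref{eq:G2} has at most $4m+1$ factors. Its $m$-th derivative is a sum of at most $(4m+1)^m$ products. By \eqref{eq:prior} and \eqref{eq:cauchy}, each product has $L^1$-norm at most $3^{2m}(Cm^2)^m$, where we integrate first over the data and then over $z$. Thus $\|\Gamma^{(m)}(t)\|_{L^1}\le(Cm^3)^m$. Since $W=m^4$, the right side of \eqref{eq:diff} is at most $(C/m)^m$.

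There are at most $3/h\le3e^m$ runs. Combining the three steps,
\[
\TV_j\le o(1)+3e^m2^{-2m}+3e^m(C/m)^m\longrightarrow0 .
\]
This proves part (ii). \qed

\subsection{Proof of Lemma~\ref{lem:carriers}}

\paragraph{The case $\beta\ge1$.} Put $h=h_1$ and $\lambda=h^{\beta-1}$. Take at least $ch^{1-d}$ disjoint cubes $B_j\subset\frac12I^d$ centered on $\{x_1=0\}$. Their total volume is at least $ch$. The map $G(x)=(a_\lambda(x_1),x_2,\dots,x_d)$ is a carrier of order $1$ with $V\ge ch\lambda$. The map $G(x)=(a_\lambda(x_1),a_\lambda(x_2),x_3,\dots,x_d)$ is a carrier of order $2$ with $V\ge ch\lambda^2$. This proves (i).

\paragraph{A building block for $\beta<1$.} We use a Cantor-type iteration of the kind employed by \citet{gv}. Let $N=2^{d(d-1)}$. Let $\bar p_1,\dots,\bar p_N$ be the centers of the $(d-1)$-dimensional cubes of half-side $2^{-d}$ that tile $\{0\}\times I^{d-1}$. Let $\bar q_1,\dots,\bar q_N$ be the centers of the $d$-dimensional cubes of half-side $2^{1-d}$ that tile $I^d$.

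Since $d\ge2$, there is a diffeomorphism $\Phi_0$ of $I^d$, equal to the identity near the boundary, that maps each $\bar p_i+2^{-d-1}I^d$ onto $\bar q_i+2^{-d}I^d$ by a homothety. This is the disc theorem \citep[Chapter~8]{hirsch}: one shrinks the cubes, slides them along paths that avoid the other cubes, and expands them.

Let $2^{-d-1}\le t<2^{-d}$ and $0<s<2^{1-d}$. Precompose $\Phi_0$ with the map that shrinks each $\bar p_i+tI^d$ homothetically onto $\bar p_i+2^{-d-1}I^d$, is the identity outside the cubes $\bar p_i+2^{-d}I^d$, and interpolates linearly along rays in between. This map has Lipschitz constant at most $C/(1-2^dt)$. Postcompose with the analogous map that takes $\bar q_i+2^{-d}I^d$ onto $\bar q_i+sI^d$ inside $\bar q_i+2^{1-d}I^d$. Its Lipschitz constant is at most $C$, uniformly in $s$. We obtain a homeomorphism $\Phi$ that fixes $\partial I^d$ pointwise and satisfies
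\[
\Phi(\bar p_i+tv)=\bar q_i+sv\quad(v\in I^d),\qquad\operatorname{Lip}(\Phi)\le\frac{C}{1-2^dt}.
\]

\paragraph{Iteration.} Assume $s\le t^\beta$. Let $G_0$ be the identity. Let $G_j=\Phi$ outside the cubes $\bar p_i+tI^d$, and $G_j(\bar p_i+tv)=\bar q_i+sG_{j-1}(v)$ inside them. Each $G_j$ is a homeomorphism fixing $\partial I^d$. By induction, $G_{j+1}-G_j$ is bounded by $Cs^j$ and has Lipschitz constant at most $C(s/t)^j/(1-2^dt)$. Since
\[
\sum_{j\ge0}\min\{t^{j\beta},\,t^{j(\beta-1)}r\}\le C(d,\beta)\,r^\beta\qquad(r>0),
\]
the $\beta$-H\"older seminorm of $G_J-G_0$ is at most $C(d,\beta)/(1-2^dt)$ for every $J$.

Put $\varsigma=(1-2^dt)^{1/(1-\beta)}$. Let $G(x)=\varsigma G_J(x/\varsigma)$ on $\varsigma I^d$, and $G(x)=x$ elsewhere. This rescaling multiplies the above seminorm by $\varsigma^{1-\beta}$, so $G\in\Finv^\beta(L_1)$. On each of $N^J$ disjoint cubes of half-side $h=\varsigma t^J$ centered on $\{x_1=0\}$, the map $G$ is a homothety with ratio $(s/t)^J\le t^{J(\beta-1)}\le h^{\beta-1}$. Hence $G$ is a carrier of order $2$, with
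\[
V=(2\varsigma)^d(Ns^d)^J .
\]

\paragraph{Choice of parameters.} Let $J\ge2$, so that $(1-1/J)^J\ge\frac14$. For (ii), take $t=(1-1/J)2^{-d}$ and $s=t^\beta<2^{1-d}$. Then $\varsigma=J^{-1/(1-\beta)}$ and
\[
(Ns^d)^J=(1-1/J)^{J(d-1)}\,t^{J(d\beta-d+1)}\ge4^{1-d}h^{d\beta-d+1}.
\]
For (iii), take $t=\max\{2^{-d-1},2^{(1-d)/\beta}\}<2^{-d}$ and $s=(1-1/J)2^{1-d}\le t^\beta$. Then $\varsigma$ does not depend on $J$, and $(Ns^d)^J\ge4^{-d}$.

In both cases, consecutive values of $J$ give scales with bounded ratio, and $J\le C\log(1/h)$. The smallest $J$ with $h\le h_1$ gives the required carrier. \qed

\begin{remark}\label{rem:modulus}
Let $\beta\ge1$, and use the carrier of order $1$ in the proof of Proposition~\ref{prop:carrier}(i). The hypothesis with all signs $+1$ and the one with all signs $-1$ are at uniform distance at most $Ch^\beta$. Their inverses are at squared $L^2$-distance at least $ch^\beta$. So a uniform error bound of order $n^{-\beta/(2\beta+d)}$ cannot by itself imply a smaller order for the inverse risk.
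\end{remark}

\subsection{Proof of Proposition~\ref{prop:noninv}}

Let $h=(c_0/n)^{1/(2\beta+d)}$ and $\omega=h^\beta$. Take at least $ch^{1-d}$ disjoint cubes $p_j+hI^d\subset\frac12I^d$ centered on $\{x_1=0\}$. For $\theta_j\in\{0,1\}$, put
\[
f_\theta(x):=F_\omega(x)+h^\beta\sum_j\theta_j\,\chi\big((x-p_j)/h\big)\,e_1 .
\]
For large $n$, these maps belong to $\F^\beta(L_0)$, and they are surjective by the intermediate value theorem. Consider the disjoint boxes
\[
\{y\mid h^\beta/2<y_1<h^\beta,\ \|y'-p_j'\|_\infty\le3h/4\},
\]
whose total volume is at least $ch^\beta$. For $y$ in the $j$-th box, $f_\theta^\dagger(y)$ depends only on $\theta_j$. If $\theta_j=0$, it is a single point with $x_1>\frac12$. If $\theta_j=1$, the first coordinate of $f_\theta(0,y')$ is $h^\beta>y_1$, so the set contains a point with $x_1<0$. The two sets are thus at Hausdorff distance at least $\frac12$. Changing one $\theta_j$ costs Kullback--Leibler divergence at most $Cnh^{2\beta+d}=Cc_0$. For small $c_0$, the argument leading to \eqref{eq:assouad} bounds the risk below by $ch^\beta$. \qed

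\section{Proofs for Upper Bound Analysis}\label{app:C}

\subsection{Preliminaries}

\begin{lemma}\label{lem:lp}
For large $n$, with probability at least $1-n^{-2}$, the design of a half-sample has the following property. For every admissible $b$ and every $z\in I^d$, we have $\Pi_b[v_i](z)=\sum_il_i(z)v_i$. The weights $l_i(z)$ vanish unless $X_i$ and $z$ lie in the same cube of $\Pa_b$, they reproduce polynomials of degree at most $\bar\beta$, and
\[
\sum_i|l_i(z)|\le C,\qquad\sum_il_i(z)^2\le\frac C{nb^d}.
\]
\end{lemma}

\begin{proof}
For $Q\in\Pa_b$ with center $x_Q$, let $\mathsf p(x)$ be the vector of monomials of degree at most $\bar\beta$ in $(x-x_Q)/b$. Put $\Sigma_Q=(nb^d)^{-1}\sum_{X_i\in Q}\mathsf p(X_i)\mathsf p(X_i)^\top$. By the density bounds, the eigenvalues of $\E\Sigma_Q$ lie in $[c,C]$. By Bernstein's inequality applied to each entry, those of $\Sigma_Q$ lie in $[c/2,2C]$, except with probability $C\exp(-c'(\log n)^2)$. We take a union bound over the at most $Cn$ cubes. On the resulting event, each $Q$ contains at most $Cnb^d$ points, and
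\[
l_i(z)=(nb^d)^{-1}\mathsf p(z)^\top\Sigma_Q^{-1}\mathsf p(X_i)\,1\{X_i\in Q\}\qquad(z\in Q)
\]
is bounded by $C/(nb^d)$. The claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: Accuracy on the probes.} For large $n$, each of $\T_1$ and $\T_2$ has at most $n^{3d+1}$ members. Consider either selection. Condition on a design satisfying Lemma~\ref{lem:lp}, and for the second selection also on the first half of the sample. The points of a probe lie in distinct cubes, so $T(\Pi_b[\varepsilon_i])$ is a centered Gaussian variable with variance at most $C/(nNb^d)$. If $C_0$ is large, then with probability at least $1-1/n$, both designs satisfy Lemma~\ref{lem:lp} and $f_*$ satisfies \eqref{eq:pass} with $C_0/2$ for all probes in both selections. We work on this event.

Let $\beta'$ be the largest element of $\mathcal B_n$ not exceeding $\beta$. Then $f_*\in\Finv^{\beta'}(L)$, and $t^{\beta'}\le e\,t^\beta$ for $1/n\le t\le1$. The left side of \eqref{eq:pass} is continuous in $f$ for the uniform norm, so some member of the dense sequence for $\beta'$ passes all probes. Both selections therefore use an index at least $\beta'$. As the classes are nested, $g,\hat f_n\in\Finv^{\beta'}(L)$.

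Let $u$ be the selected map minus $f_*$. Taylor's theorem and Lemma~\ref{lem:lp} give $\|\Pi_b[u(X_i)]-u\|_{L^\infty}\le Cb^\beta$. Since the selected map and $f_*$ both pass, every probe used in that selection satisfies
\begin{equation}\label{eq:acc}
|T(u)|\le C\Big(b^\beta+\sqrt{\frac{\log n}{nNb^d}}\Big).
\end{equation}

\paragraph{Step 2: The uniform bound and the case $\beta\le1$.} Put $h=(\log n/n)^{1/(2\beta+d)}$. Apply \eqref{eq:acc} to the probes in $\T_1$ with $b\asymp h$. Passing from the grid to all of $I^d$ costs $Cn^{-\min\{\beta,1\}}\le Ch^\beta$. Hence
\begin{equation}\label{eq:sup}
\|g-f_*\|_{L^\infty}+\|\hat f_n-f_*\|_{L^\infty}\le Ch^\beta .
\end{equation}
Let $\Delta(y)=\|\hat f_n^{-1}(y)-f_*^{-1}(y)\|_\infty\le2$. If $\beta\le1$, Lemma~\ref{lem:uniform} gives $\int\Delta^2\le C\min\{1,h^{d\beta-d+1}\}$, which is the claim.

\paragraph{Step 3: The case $\beta>1$.} For large $n$ we have $\beta'>1$. Put $\gamma=\min\{\beta,2\}$, and choose a dyadic $w\asymp h^{\beta/\gamma}$. The derivatives of $g$, $f_*$ and $\hat f_n$ vary by at most $Cw^{\gamma-1}$ between points with $\|x-\tilde x\|_\infty\le2w$. For $f\in\{f_*,\hat f_n\}$, difference quotients with step $w$ and \eqref{eq:sup} therefore give
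\[
\|Df(x)-Dg(\tilde x)\|\le C\big(h^\beta/w+w^{\gamma-1}\big)\le Ch^\beta/w\qquad(\|x-\tilde x\|_\infty\le2w).
\]
Thus $f_*,\hat f_n\in\Nb(g,\delta,w)$ for some dyadic $\delta\asymp h^\beta$. Since $\gamma>1$, we have $1/n\le\delta\le w$ for large $n$.

Choose a dyadic $b\asymp(\log n/n)^{1/(2\beta+d-1)}$, which is admissible. Let $r\in[8b,1]$ be dyadic. By \eqref{eq:acc}, there is a dyadic $\tau_r\asymp b^\beta r^{-1/2}$ in $[1/n,1]$ such that $|T(\hat f_n-f_*)|\le\tau_r$ for every $T\in\T_2$ of bandwidth $b$ and length at least $r/(2b)$. The family $\T_2$ contains $\T(g,\delta,w,b,\tau_r)$, so Theorem~\ref{thm:stab} gives
\[
\Leb\{\Delta>r\}\le\frac Cr\Big(b^\beta r^{-1/2}+h^{\beta(2-1/\gamma)}\Big).
\]
On $\{\Delta\le8b\}$ we use Lemma~\ref{lem:uniform} instead. Summing over dyadic $r$, we obtain
\[
\int\Delta^2\le8b\int\Delta+\sum_{8b\le r\le1}4r^2\,\Leb\{\Delta>r\}\le C\big(bh^\beta+b^\beta+h^{\beta(2-1/\gamma)}\big).
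\]
We have $bh^\beta\le Ch^{\beta+1}\le Cb^\beta$, because $(\beta+1)/(2\beta+d)\ge\beta/(2\beta+d-1)$. If $\beta\le2$, the last term equals $h^{2\beta-1}$. If $\beta\ge2$, it equals $h^{3\beta/2}\le h^{\beta+1}$. In both cases,
\[
\int\Delta^2\le C\big(b^\beta+h^{2\beta-1}\big)\le C\Big(\frac{\log n}n\Big)^\rho,
\]
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Badger and Palmer(2026)]{badger}
M.~Badger and K.~Palmer. Space-filling surfaces: sharp H\"older continuous parameterizations from squares to cubes. arXiv:2608.21246, 2026.

\bibitem[Behrmann et~al.(2021)]{behrmann}
J.~Behrmann, P.~Vicol, K.-C.~Wang, R.~Grosse and J.-H.~Jacobsen. Understanding and mitigating exploding inverses in invertible neural networks. In \emph{AISTATS}, 2021. arXiv:2006.09347.

\bibitem[Cs\"ornyei et~al.(2010)]{chm}
M.~Cs\"ornyei, S.~Hencl and J.~Mal\'y. Homeomorphisms in the Sobolev space $W^{1,n-1}$. \emph{J. Reine Angew. Math.}, 644, 2010.

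\bibitem[De~Lellis and Inauen(2017)]{dli}
C.~De~Lellis and D.~Inauen. Fractional Sobolev regularity for the Brouwer degree. arXiv:1702.02075, 2017.

\bibitem[Fan and Truong(1993)]{fan}
J.~Fan and Y.~K.~Truong. Nonparametric regression with errors in variables. \emph{Ann. Statist.}, 21, 1993.

\bibitem[Fonseca and Gangbo(1995)]{fonseca}
I.~Fonseca and W.~Gangbo. \emph{Degree Theory in Analysis and Applications}. Oxford University Press, 1995.

\bibitem[Gehring and V\"ais\"al\"a(1973)]{gv}
F.~W.~Gehring and J.~V\"ais\"al\"a. Hausdorff dimension and quasiconformal mappings. \emph{J. London Math. Soc. (2)}, 6, 1973.

\bibitem[Genovese et~al.(2012)]{genovese}
C.~R.~Genovese, M.~Perone-Pacifico, I.~Verdinelli and L.~Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.}, 40, 2012.

\bibitem[Hencl et~al.(2018)]{hkl}
S.~Hencl, A.~Kauranen and R.~Luisto. Weak regularity of the inverse under minimal assumptions. arXiv:1804.03449, 2018.

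\bibitem[Hirsch(1976)]{hirsch}
M.~W.~Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem[H\"ormander(1983)]{hormander}
L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.

\bibitem[Nemirovski(2000)]{nemirovski}
A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}. Springer, 2000.

\bibitem[Okuno and Imaizumi(2024)]{oi}
A.~Okuno and M.~Imaizumi. Minimax analysis for inverse risk in nonparametric planer invertible regression. \emph{Electron. J. Statist.}, 18(1):355--394, 2024. arXiv:2112.00213.

\bibitem[Olbermann(2015)]{olbermann}
H.~Olbermann. Integrability of the Brouwer degree for irregular arguments. arXiv:1508.06858, 2015.

\bibitem[Osborne(1991)]{osborne}
C.~Osborne. Statistical calibration: a review. \emph{Int. Statist. Rev.}, 59, 1991.

\bibitem[Polyanskiy and Wu(2018)]{pw}
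Y.~Polyanskiy and Y.~Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv preprint, 2018.

\bibitem[Rezende and Mohamed(2015)]{rezende}
D.~J.~Rezende and S.~Mohamed. Variational inference with normalizing flows. In \emph{ICML}, 2015.

\bibitem[Shchepin(2026)]{shchepin}
E.~V.~Shchepin. On surfaces, that fill the space. arXiv:2610.36766, 2026.

\bibitem[Tang et~al.(2011)]{tang}
R.~Tang, M.~Banerjee and G.~Michailidis. A two-stage hybrid procedure for estimating an inverse regression function. \emph{Ann. Statist.}, 39, 2011.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
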